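\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{A Short Proof of Distributed Optimal Steady-State Regulation for Linear Multi-Agent Systems under State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We give a short proof of the main theorem of Y.~Tang (arXiv:1902.00865). The theorem says that a distributed state-feedback controller drives the outputs of disturbed linear agents exponentially to the solution of a resource allocation problem. We keep its hypotheses: a connected undirected graph, costs whose second derivatives lie between two positive constants, solvable regulator equations, and stabilizing gains. The difficulty is the exponential stability of a nonlinear primal-dual signal generator. We obtain it by adding the squared error to the squared velocity and reading the whole error off the terms that this sum dissipates. No weight has to be tuned, and no observability theory or converse Lyapunov theorem is needed for the generator. The theorem then follows by variation of constants. The same estimate gives exponential output convergence under high-gain state feedback when only real-time gradients are available.

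\medskip
{\noindent\bf Keywords}: optimal steady-state regulation, resource allocation, primal-dual dynamics, exponential stability

\section{Introduction}

Many coordination tasks ask a network of dynamical agents to share a fixed resource at the least total cost. Each agent knows only its own cost, so the desired operating point has to be computed while the agents are being steered to it. Tang \cite{tang2019} solved this problem for heterogeneous linear agents with possibly unbounded disturbances. The controller consists of a primal-dual optimal signal generator, a disturbance observer and a linear tracker. The main result, \cite[Theorem~1]{tang2019}, is global exponential convergence under state feedback.

In this paper, we look for an elementary proof of that result. The observer and the tracker are linear, and the work lies in the generator. Its squared distance to the equilibrium never increases, but the derivative of this quantity controls only a part of the state, so it gives no rate by itself.

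Two ways around this obstacle have been used for this generator. The proof in \cite{tang2019} appeals to \cite[Lemma~2]{tdh}, which rests on the invariance of uniform complete observability under output injection and on an integral stability criterion. It then uses a converse Lyapunov theorem to build a weighted Lyapunov function for the closed loop. Yi, Hong and Liu \cite[Section~4]{yhl} instead add cross terms to the squared distance and tune three constants to absorb the resulting indefinite products. Weighted cross terms are also the usual tool for related primal-dual flows \cite{quli,chenli}, and a recent variant constructs common Lyapunov matrices \cite{lzn}.

We work with the sum of the squared distance and the squared velocity. This function is not new. Its second term is Krasovskii's \cite{krasovskii}. Up to a factor, the sum is the unconstrained case of the function in the proof of \cite[Theorem~3.4]{yhl}, where the dissipation of the velocity is discarded and LaSalle's principle gives convergence without a rate. Cherukuri, Mallada, Low and Cort\'es \cite[Sections~V--VI]{cmlc} showed that the sum is a strict Lyapunov function, and used a weighted version to prove input-to-state stability, when the objective is strongly convex in all primal variables. That hypothesis fails here. The generator is the saddle flow of
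\[
f(z)+\lambda^\top(d-z-Lv)-\tfrac12\lambda^\top L\lambda ,
\]
which is affine in the primal variable $v$ and is not strongly concave in $\lambda$.

Against this background, the contribution has two parts.
\begin{itemize}
\item We show that the unweighted sum nevertheless decays exponentially along the generator. Its derivative controls three quantities, and the equations of the generator express the entire error through them. This one observation, equation \eqref{eq:recover} below, takes the place of both the observability argument and the tuning of cross terms.
\item We deduce \cite[Theorem~1]{tang2019} under its original assumptions, for all admissible gains and initial states. The closed loop needs no Lyapunov function, only the classical coordinates of output regulation \cite{huang} and variation of constants.
\end{itemize}
The controllers are those of \cite{tang2019}. Our proofs use no lemma from the works above.

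Section~\ref{sec:form} states the problem. Section~\ref{sec:gen} treats the generator, and Section~\ref{sec:main} completes the proof of the main theorem. The remaining sections are not needed for that proof: Section~\ref{sec:ext} covers real-time gradients, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes.

\textsl{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\one$ for the all-one vector in $\R^N$, and $\col(\cdot)$ for stacking. Dropping the agent index stacks over all agents, as in $y=\col(y_1,\dots,y_N)$.

\section{Problem Formulation}\label{sec:form}

For $i=1,\dots,N$, agent $i$ and its disturbance obey
\begin{equation}\label{eq:agent}
\dot x_i=A_ix_i+B_iu_i+E_i\w_i,\qquad y_i=C_ix_i,\qquad \dot\w_i=S_i\w_i,
\end{equation}
with $x_i\in\R^{n_i}$, $\w_i\in\R^{q_i}$ and $u_i,y_i\in\R$. As in \cite{tang2019}, $(C_i,A_i,B_i)$ is minimal and $(E_i,S_i)$ is observable. The spectrum of $S_i$ is unrestricted. Agent $i$ holds a private cost $f_i\colon\R\to\R$ and a private number $d_i$. The goal is to make $y(t)$ converge to the solution $y^*$ of
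\begin{equation}\label{eq:opt}
\text{minimize}\quad f(y)=\sum\nolimits_{i=1}^N f_i(y_i)\qquad\text{subject to}\quad \one^\top y=\one^\top d .
\end{equation}
The agents communicate over an undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ is given by $(Lw)_i=\sum_j a_{ij}(w_i-w_j)$. The assumptions of \cite{tang2019} are the following.

\begin{ass}\label{ass:graph}
The communication graph is connected.
\end{ass}

\begin{ass}\label{ass:cost}
Each $f_i$ is twice differentiable, and $\underline h\le f_i''\le\bar h$ on $\R$ for some constants $0<\underline h\le\bar h$.
\end{ass}

\begin{ass}\label{ass:reg}
For each $i$, some matrices $X_{i1},U_{i1},X_{i2},U_{i2}$ solve
\begin{align*}
X_{i1}S_i&=A_iX_{i1}+B_iU_{i1}+E_i, & C_iX_{i1}&=0,\\
0&=A_iX_{i2}+B_iU_{i2}, & C_iX_{i2}&=1.
\end{align*}
\end{ass}

By Assumption~\ref{ass:graph}, the symmetric positive semidefinite matrix $L$ has kernel $\R\one$ and range $\one^\perp$. Fix $0<\underline\ell\le\bar\ell$ such that its nonzero eigenvalues lie in $[\underline\ell,\bar\ell]$. Diagonalizing $L$ shows that
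\begin{equation}\label{eq:lap}
\|Lw\|^2\le\bar\ell\,w^\top Lw\ \text{ for all }w,\qquad
\underline\ell^2\|w\|\le\|L^2w\|\ \text{ for }w\in\one^\perp .
\end{equation}
By Assumption~\ref{ass:cost}, $f$ is strongly convex, so $y^*$ exists and is unique. The gradient $\nabla f(y^*)$ is normal to the constraint hyperplane and is therefore a multiple of $\one$.

\section{Optimal Signal Generator and Problem Conversion}\label{sec:gen}

The generator used in \cite{tang2019}, which is also the unconstrained case of the algorithm in \cite{yhl}, is
\begin{equation}\label{eq:gen}
\dot z=-\nabla f(z)+\lambda,\qquad
\dot\lambda=-L\lambda-Lv+d-z,\qquad
\dot v=L\lambda .
\end{equation}
Agent $i$ runs the $i$th component of each equation. The right-hand side is globally Lipschitz, so solutions exist for all $t\ge0$.

Let $\lambda^*=\nabla f(y^*)$, so that $L\lambda^*=0$. Since $d-y^*\in\one^\perp$, there is a unique $v^*$ with $Lv^*=d-y^*$ and $\one^\top v^*=\one^\top v(0)$. The error
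\[
s=\col(\bar z,\bar\lambda,\bar v)=\col(z-y^*,\ \lambda-\lambda^*,\ v-v^*)
\]
satisfies
\begin{equation}\label{eq:err}
\dot s=F(s)\triangleq
\begin{bmatrix}
-\nabla f(y^*+\bar z)+\nabla f(y^*)+\bar\lambda\\
-\bar z-L\bar\lambda-L\bar v\\
L\bar\lambda
\end{bmatrix}.
\end{equation}
Because $\one^\top\dot v=0$, we have $\bar v(t)\in\one^\perp$ at all times.

\begin{lem}\label{lem:gen}
Suppose Assumptions~\ref{ass:graph}--\ref{ass:cost} hold, and let
\[
V(s)=\|s\|^2+\|F(s)\|^2 .
\]
There are $c_0,\mu>0$, depending only on $\underline h,\bar h,\underline\ell,\bar\ell$, such that every solution of \eqref{eq:err} with $\bar v(0)\in\one^\perp$ satisfies $\dot V\le-2\mu V$ and $\|s(t)\|\le c_0e^{-\mu t}\|s(0)\|$ for all $t\ge0$.
\end{lem}

\pb
Applying the mean value theorem to each $f_i'$ in \eqref{eq:err}, and separately differentiating \eqref{eq:err} in time, we get
\[
\dot s=J(H_0)s,\qquad \ddot s=J(H_1)\dot s,\qquad
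J(H)\triangleq\begin{bmatrix}-H&I&0\\-I&-L&-L\\0&L&0\end{bmatrix}.
\]
Here $H_0(t)$ and $H_1(t)=\nabla^2f(z(t))$ are diagonal with entries in $[\underline h,\bar h]$. Both $J(H_0)$ and $J(H_1)$ have norm at most $\kappa=1+\bar h+2\bar\ell$, so
\begin{equation}\label{eq:equiv}
\|s\|^2\le V\le(1+\kappa^2)\|s\|^2 .
\end{equation}

First, we compute what $V$ dissipates. The off-diagonal blocks of $J(H)$ form a skew-symmetric matrix, and hence
\[
-\tfrac12\dot V=\bar z^\top H_0\bar z+\bar\lambda^\top L\bar\lambda+\dot z^\top H_1\dot z+\dot\lambda^\top L\dot\lambda .
\]
Drop the second term and apply \eqref{eq:lap} to the fourth. With $\alpha=\min\{\underline h,1/\bar\ell\}$, this gives
\begin{equation}\label{eq:diss}
\dot V\le-2\alpha D^2,\qquad D\triangleq\|\col(\bar z,\ \dot z,\ L\dot\lambda)\| .
\end{equation}

Next, we recover $s$ from the three entries of $D$. The first row of \eqref{eq:err}, and its second row multiplied by $L$, read
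\begin{equation}\label{eq:recover}
\bar\lambda=\dot z+H_0\bar z,\qquad
L^2\bar v=-L\dot\lambda-L\bar z-L^2\bar\lambda .
\end{equation}
Since $\bar v\in\one^\perp$, \eqref{eq:lap} and \eqref{eq:recover} yield in turn
\[
\|\bar z\|\le D,\qquad
\|\bar\lambda\|\le(1+\bar h)D,\qquad
\|\bar v\|\le\underline\ell^{-2}\bigl(1+\bar\ell+\bar\ell^2(1+\bar h)\bigr)D .
\]
Thus $\|s\|\le\beta D$, where $\beta$ is the sum of these three coefficients.

By \eqref{eq:equiv} and \eqref{eq:diss}, $\dot V\le-2\mu V$ with $\mu=\alpha/\bigl(\beta^2(1+\kappa^2)\bigr)$. So $e^{2\mu t}V$ is nonincreasing, and \eqref{eq:equiv} gives the bound on $s$ with $c_0=\sqrt{1+\kappa^2}$.
\pe

What is left is a linear problem: each agent must follow a reference $z_i$ that tends to $y_i^*$ exponentially, and must reject its disturbance.

\section{Solvability of Optimal Steady-State Regulation}\label{sec:main}

Take any $K_{i1}$ and $\bar L_i$ for which $A_i+B_iK_{i1}$ and $S_i-\bar L_iE_i$ are Hurwitz. They exist because $(A_i,B_i)$ is controllable and $(E_i,S_i)$ is observable. Put $K_{i2}=U_{i1}-K_{i1}X_{i1}$ and $K_{i3}=U_{i2}-K_{i1}X_{i2}$. The controller of \cite{tang2019} consists of the generator \eqref{eq:gen}, the observer
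\begin{equation}\label{eq:obs}
\eta_i=\bar\eta_i+\bar L_ix_i,\qquad
\dot{\bar\eta}_i=(S_i-\bar L_iE_i)\eta_i-\bar L_i(A_ix_i+B_iu_i),
\end{equation}
and the feedback
\begin{equation}\label{eq:ctrl}
u_i=K_{i1}x_i+K_{i2}\eta_i+K_{i3}z_i .
\end{equation}
We measure the deviation of agent $i$ from its optimal steady state by
\[
\bar x_i=x_i-X_{i1}\w_i-X_{i2}y_i^*,\qquad
\hat\eta_i=\eta_i-\w_i,\qquad
\zeta_i=\col(\bar x_i,\hat\eta_i).
\]

\begin{thm}[{\cite[Theorem~1]{tang2019}}]\label{thm:main}
Suppose Assumptions~\ref{ass:graph}--\ref{ass:reg} hold and the gains are chosen as above. There are $c,\rho>0$ such that, for every initial state, the solution of \eqref{eq:agent}, \eqref{eq:gen}, \eqref{eq:obs}, \eqref{eq:ctrl} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:ges}
\|\zeta(t)\|+\|s(t)\|\le c\,e^{-\rho t}\bigl(\|\zeta(0)\|+\|s(0)\|\bigr).
\end{equation}
In particular, $y_i-y_i^*=C_i\bar x_i$ tends to zero exponentially for each $i$.
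\end{thm}

\pb
The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$. From \eqref{eq:agent} and \eqref{eq:obs}, $\dot\eta_i=(S_i-\bar L_iE_i)\eta_i+\bar L_iE_i\w_i$. Therefore, whatever the input is,
\begin{equation}\label{eq:obserr}
\dot{\hat\eta}_i=(S_i-\bar L_iE_i)\hat\eta_i .
\end{equation}
The definitions of $K_{i2}$ and $K_{i3}$ turn \eqref{eq:ctrl} into
\[
u_i=U_{i1}\w_i+U_{i2}y_i^*+K_{i1}\bar x_i+K_{i2}\hat\eta_i+K_{i3}\bar z_i .
\]
By Assumption~\ref{ass:reg}, $y_i-y_i^*=C_i\bar x_i$, and the terms in $\w_i$ and $y_i^*$ cancel from $\dot{\bar x}_i$. We obtain
\[
\dot\zeta_i=
\begin{bmatrix}A_i+B_iK_{i1}&B_iK_{i2}\\0&S_i-\bar L_iE_i\end{bmatrix}\zeta_i
+\begin{bmatrix}B_iK_{i3}\\0\end{bmatrix}\bar z_i .
\]
Stacking gives $\dot\zeta=M\zeta+G\bar z$ with $M$ Hurwitz. Choose $m>0$ and $\rho\in(0,\mu]$ such that $\|e^{Mt}\|\le me^{-2\rho t}$ for $t\ge0$. Variation of constants and Lemma~\ref{lem:gen} give
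\begin{align*}
\|\zeta(t)\|
&\le me^{-2\rho t}\|\zeta(0)\|+mc_0\|G\|\,\|s(0)\|\int_0^te^{-2\rho(t-\tau)}e^{-\rho\tau}\,d\tau\\
&\le me^{-\rho t}\bigl(\|\zeta(0)\|+\rho^{-1}c_0\|G\|\,\|s(0)\|\bigr).
\end{align*}
Adding the bound on $s$ from Lemma~\ref{lem:gen} proves \eqref{eq:ges}.
\pe

\begin{rem}
The tracking error used in \cite{tang2019} is $\bar x_i-X_{i2}\bar z_i$. Passing to it is an invertible linear change of $(\zeta,s)$. So \eqref{eq:ges} gives the global exponential stability of the whole error system obtained there, as well as convergence of the outputs. The constants do not depend on the initial state or on the size of the disturbance.
\end{rem}

\begin{rem}\label{rem:out}
An output-feedback variant is stated without proof as \cite[Theorem~2]{tang2019}. We do not claim it, since it fails as printed (Example~2 below). The standard remedy applies under the additional assumption that the system \eqref{eq:agent}, with state $\col(x_i,\w_i)$, is detectable from $y_i$. One takes a Luenberger observer for this state and uses its estimates in place of $x_i$ and $\eta_i$ in \eqref{eq:ctrl}. The estimation error obeys an autonomous Hurwitz equation and enters $\dot{\bar x}_i$ linearly. It thus plays the role of $\hat\eta_i$, and the proof above is unchanged.
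\end{rem}

\section{Extension with Real-time Gradients}\label{sec:ext}

Suppose now that agent $i$ can evaluate its gradient only at its current output. The first equation of \eqref{eq:gen} becomes
\begin{equation}\label{eq:genrt}
\dot z=-\nabla f(y)+\lambda ,
\end{equation}
and the closed loop is no longer a cascade. This case is treated in \cite[Theorem~3]{tang2019} by a singular perturbation theorem. Since $V$ is explicit, the usual composite Lyapunov estimate can be written down directly.

Let $r_i\ge1$ be the relative degree of agent $i$, and let $b_i=C_iA_i^{r_i-1}B_i\ne0$. Define $\Gamma_{i0}=0$ and $\Gamma_{i,k+1}=\Gamma_{ik}S_i+C_iA_i^kE_i$. Repeated differentiation of $y_i$ gives
\begin{equation}\label{eq:deriv}
\begin{split}
y_i^{(k)}&=C_iA_i^kx_i+\Gamma_{ik}\w_i\qquad(0\le k<r_i),\\
y_i^{(r_i)}&=C_iA_i^{r_i}x_i+\Gamma_{ir_i}\w_i+b_iu_i .
\end{split}
\end{equation}
Fix a Hurwitz polynomial $\sum_{k=0}^{r_i}c_{ik}\sigma^k$ with $c_{ir_i}=1$. For $\e>0$, set
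\begin{equation}\label{eq:ctrlrt}
u_i=\frac1{b_i\e^{r_i}}\Bigl[c_{i0}z_i-\sum_{k=0}^{r_i}\e^kc_{ik}\bigl(C_iA_i^kx_i+\Gamma_{ik}\eta_i\bigr)\Bigr].
\end{equation}
This is the high-gain law of \cite{tang2019} with two apparent misprints corrected. The feedforward term uses the estimate $\eta_i$ instead of $\bar\eta_i$, and the last coefficient of the gain $\bar K_{i1}$ there is read as $c_{i,r_i-1}$.

\begin{thm}\label{thm:rt}
Suppose Assumptions~\ref{ass:graph}--\ref{ass:cost} hold and each $S_i-\bar L_iE_i$ is Hurwitz. Consider \eqref{eq:agent}, \eqref{eq:obs}, \eqref{eq:ctrlrt} and the generator modified by \eqref{eq:genrt}. There is $\e^*>0$ such that, for every $\e\in(0,\e^*)$ and every initial state, $y(t)$ converges to $y^*$ exponentially.
\end{thm}

\pb
The closed loop is again globally Lipschitz, $\bar v$ stays in $\one^\perp$, and \eqref{eq:obserr} holds. Substituting \eqref{eq:ctrlrt} into \eqref{eq:deriv} gives
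\[
\sum_{k=0}^{r_i}\e^kc_{ik}y_i^{(k)}=c_{i0}z_i-\sum_{k=0}^{r_i}\e^kc_{ik}\Gamma_{ik}\hat\eta_i .
\]
As in \cite{tdh,tang2019}, rescale by $\chi_i=\col(y_i-z_i,\e\dot y_i,\dots,\e^{r_i-1}y_i^{(r_i-1)})$. Then
\[
\dot\chi=\e^{-1}A_c\chi-B_c\dot z+G_\e\hat\eta,\qquad
\dot s=F(s)+\col(\delta,0,0),
\]
where $\delta=\nabla f(z)-\nabla f(y)$. The matrix $A_c$ is block diagonal and consists of the companion matrices of the chosen polynomials, so it is Hurwitz. Of the constant matrices $A_c,B_c,G_\e$, only $G_\e$ depends on $\e$. Moreover,
\[
\|\delta\|\le\bar h\|\chi\|,\qquad
\|\dot z\|\le\kappa\|s\|+\bar h\|\chi\|,\qquad
\|\nabla V(s)\|\le2(1+\kappa^2)\|s\| .
\]

Let $P>0$ solve $A_c^\top P+PA_c=-I$, and put $W=V(s)+\chi^\top P\chi$. Lemma~\ref{lem:gen}, applied at $t=0$, gives $\nabla V(s)^\top F(s)\le-2\mu\|s\|^2$ whenever $\bar v\in\one^\perp$. Hence there are constants $p,p_\e>0$, with $p$ independent of $\e$, such that
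\begin{align*}
\dot W&\le-2\mu\|s\|^2-\e^{-1}\|\chi\|^2+2p\|\chi\|(\|s\|+\|\chi\|)+2p_\e\|\chi\|\|\hat\eta\|\\
&\le-\mu\|s\|^2-\bigl(\e^{-1}-p^2/\mu-2p-1\bigr)\|\chi\|^2+p_\e^2\|\hat\eta\|^2 .
\end{align*}
Take $\e^*=(p^2/\mu+2p+2)^{-1}$. For $\e<\e^*$, \eqref{eq:equiv} gives $\dot W\le-\gamma W+p_\e^2\|\hat\eta\|^2$ for some $\gamma>0$. Since $\hat\eta$ decays exponentially, so does $W$. The claim follows from $\|y-y^*\|\le\|\chi\|+\|s\|$.
\pe

\begin{rem}
Theorem~\ref{thm:rt} concerns the outputs. The minimum-phase assumption of \cite{tang2019} is not needed for their convergence, but without it the zero dynamics may diverge.
\end{rem}

\section{Examples}\label{sec:ex}

Both examples can be checked by hand. They use $f_i(y_i)=y_i^2/2$ and $d=0$, so that $y^*=0$.

{\em Example 1}. This example shows why both terms of $V$ are needed. For $N=1$ the generator is $\dot z=-z+\lambda$, $\dot\lambda=-z$, and
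\[
\frac{d}{dt}\|s\|^2=-2z^2,\qquad \frac{d}{dt}\|\dot s\|^2=-2(\lambda-z)^2 .
\]
Each derivative vanishes on a line. The two lines meet only at the origin, so the sum is negative definite.

{\em Example 2}. This example supports Remark~\ref{rem:out}. Let $\dot x_i=u_i+\w_i$, $y_i=x_i$, $S_i=0$ and $\w_i\equiv1$, and start the generator at zero, where it remains. Assumption~\ref{ass:reg} holds with $(X_{i1},U_{i1},X_{i2},U_{i2})=(0,-1,1,0)$. With the admissible gains $K_{i1}=-2$, $\bar L_i=1$ and state-observer gain $\hat L_i=-1$, the controller printed in \cite[Theorem~2]{tang2019} is
\[
u_i=-2\xi_i-\eta_i,\qquad
\dot\xi_i=u_i-(\xi_i-x_i),\qquad
\dot{\bar\eta}_i=-\bar\eta_i-\xi_i-u_i .
\]
If $\eta_i$ is read as $\bar\eta_i+\xi_i$, then $(x_i,\xi_i,\bar\eta_i)=(1,0,1)$ is an equilibrium. If it is read as $\bar\eta_i+x_i$, then $(\frac12,-\frac12,\frac32)$ is one. In both cases $y_i\ne y_i^*$ for all time. The state-feedback theorem is not affected.

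\section{Conclusions}\label{sec:con}

We have proved the state-feedback theorem of \cite{tang2019} under its original assumptions from one dissipation identity, the two relations \eqref{eq:recover}, and variation of constants. The same function handles real-time gradients under high gain. The argument uses the symmetry of a fixed Laplacian, and directed or switching graphs are not covered.

\end{document}
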